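# Below the Correlation Floor: Sharp Risk Ratios for Poisson-Sampled Fréchet Means

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean-square error of a Poisson-sampled Fréchet mean of a random field converges, as the mean count $m$ grows, to a limit called the correlation floor. For fields on a geodesic, the error never falls below this limit. We show that on curved spaces it can, and we determine by how much. On the univariate Fisher–Rao manifold and on $2\times2$ covariance matrices, the smallest ratio of error to floor is $(1+o(1))\sqrt{\log m/m}$. On covariance matrices of any fixed size at least three, it has exact order $m^{1/3}e^{-m/3}$. Over all Hadamard spaces, it is $(2+o(1))\,me^{-m/2}$. The lower bounds assume only a second moment, and the matching examples are stationary fields with finitely many values. The reciprocals of these three quantities give the largest possible ratios of squared bias to variance for independent marks.

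## 1 Introduction

Suppose that sensors placed by a Poisson process read a random field of probability distributions, and that their readings are fused by a Fréchet mean. If the field takes its values on one geodesic of a Hadamard space, Ghatak [1, Theorem 5.1] shows that the mean-square error in a nonempty window $B$ is

$$
R(m)=C_B+(V_B-C_B)H(m),\qquad H(m):=\mathbb E[N^{-1}\mid N>0]\sim \frac1m . \tag{1}
$$

Here $N\sim\operatorname{Poisson}(m)$ and $V_B\ge C_B$. The constant $C_B$ is named the *correlation floor*. Fields that leave a geodesic are left open in [1].

The word "floor" makes two assertions: the error tends to $C_B$ under densification, and no finite density does better. The first extends easily to every field. This paper examines the second. For a Hadamard space $\mathcal M$, define the *floor ratio*

$$
\Theta_{\mathcal M}(m):=\inf\frac{R(m)}{R(\infty)},
$$

where the infimum is over square-integrable $\mathcal M$-valued fields with $R(\infty)>0$. In a Euclidean space, (1) holds coordinatewise and $\Theta=1$. A small value of $\Theta$ means that a finite sample can estimate the population barycenter much better than the barycenter of the entire field does.

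**Relation to existing theory.** Finite-sample theory bounds the error of an empirical barycenter from above, for independent data [2–5] and recently for dependent data [6]. Rico and Schötz [6] also show that pair laws do not determine the error. These results do not bound $R(m)/R(\infty)$ from below uniformly over fields.

The effect studied here comes from bias. Barycenters are known to violate the tower rule [7], and Pennec [8] computes the bias for concentrated laws. His leading term involves the covariant derivative of the curvature, so it vanishes on the Gaussian manifolds of [1]. We know of no earlier sharp comparison of this bias with the variance.

Our examples use stickiness [9], in a form related to the semistability of weighted configurations [10]. The lower bound on the Fisher–Rao manifold needs a small-deviation inequality of the kind introduced by Feige [11] and recently sharpened in [12]. At the scale needed here those inequalities give order $1/m$. We use the mean absolute value of the summands to obtain the sharp value $\sqrt{\log m/m}$. Other borrowed ideas are credited where they occur.

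We prove the following as $m\to\infty$.

- **C1.** The infimum of $\Theta_{\mathcal M}(m)$ over Hadamard spaces is $(2+o(1))me^{-m/2}$.
- **C2.** On the affine-invariant covariance manifold $\mathbb S_{++}^r$ with fixed $r\ge3$, the floor ratio has order $m^{1/3}e^{-m/3}$. For a deterministic sample size $n\ge2$, the corresponding infimum is zero.
- **C3.** On the univariate Fisher–Rao manifold and on $\mathbb S_{++}^2$, the floor ratio is $(1+o(1))\sqrt{\log m/m}$.
- **C4.** In each case, the largest ratio of squared bias to variance for independent marks is asymptotic to the reciprocal of the floor ratio.

**Organization.** Section 2 reduces the problem to a single mark law, and Section 3 proves C1. Section 4 collects tools for Sections 5 and 6, which prove C2 and C3. Section 7 treats bias and resampling, and Section 8 discusses limitations. The appendix proves the small-deviation inequality.

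## 2 Hadamard barycenters and the general correlation floor

### 2.1 Fréchet means

Let $(\mathcal M,d)$ be a separable Hadamard space. All laws have finite second moments. Write $F_\mu(y)=\int d^2(y,p)\,\mu(\mathrm dp)$, and let $b(\mu)$ be its minimizer. We use the variance inequality and the contraction property [2]:

$$
F_\mu(y)\ge F_\mu(b(\mu))+d^2(y,b(\mu)),\tag{2}
$$

$$
d(b(\mu),b(\nu))\le \mathcal W_1(\mu,\nu).\tag{3}
$$

Here $\mathcal W_1$ is the Wasserstein distance. The barycenter $\widehat b_n$ of $n$ independent draws from $\mu$ satisfies [4]

$$
\mathbb E\,d^2(\widehat b_n,b(\mu))\le 2F_\mu(b(\mu))/n.\tag{4}
$$

Poisson splitting and the Mecke formula are used as in [13].

### 2.2 Poisson sampling of an arbitrary field

Let $w_B$ be a diffuse probability measure on a bounded window $B\subset\mathbb R^s$. A Poisson process of intensity $mw_B$ samples an independent, jointly measurable field $(P_x)_{x\in B}$. Let $\xi$ be the random image of $w_B$ under $x\mapsto P_x$. Assume that $Q_B:=\mathbb E\xi$ has a finite second moment, and put $b_B=b(Q_B)$. If $\widehat b_B$ is the barycenter of the $N$ sampled marks, then

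$$
R(m):=\mathbb E[d^2(\widehat b_B,b_B)\mid N>0].
$$

**Proposition 2.1 (Dense limit).** *As $m\to\infty$, $R(m)\to R(\infty):=\mathbb E\,d^2(b(\xi),b_B)$.*

*Proof.* Given the field and the count, the marks are independent with law $\xi$. By (4) and the triangle inequality, $(\sqrt{R(m)}-\sqrt{R(\infty)})^2\le2F_{Q_B}(b_B)H(m)$. ∎

### 2.3 Reduction to one mark law

A *pair* $(\mu,q)$ consists of a law $\mu$ and a point $q\ne b:=b(\mu)$. Put

$$
D=d(b,q),\qquad \ell(p)=d(p,q),\qquad W=\int\ell\,\mathrm d\mu .
$$

We call $\ell(p)$ the length of the mark $p$. Let $p_1,\dots,p_N$ be a Poisson sample of intensity $m\mu$, with barycenter $\widehat b$. Set $\widehat b=q$ when $N=0$, and define

$$
L=\sum_{i\le N}\ell(p_i),\qquad \Delta=d(\widehat b,q),\qquad \rho=\frac{\mathbb E\Delta^2}{D^2},\qquad \bar\rho=\frac{\rho}{1-e^{-m}} .
$$

By (3), $D\le W$ and $N\Delta\le L$.

**Proposition 2.2 (Reduction).** *We have $\Theta_{\mathcal M}(m)\ge\inf\bar\rho$, where the infimum is over pairs. Conversely, $\Theta_{\mathcal M}(m)\le\bar\rho$ whenever $q$ is the only fixed point of an isometric involution. In particular, $\Theta_{\mathcal M}(m)=\inf\bar\rho$ on symmetric Hadamard manifolds.*

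*Proof.* For the first claim, condition on the field and use the pair $(\xi,b_B)$. For the second, let $\iota$ be the involution, and let $g:B\to\mathcal M$ push $w_B$ to $\mu$. Take the field to be $g$ or $\iota\circ g$ with equal probabilities. Then $Q_B$ is $\iota$-invariant, so $b_B=q$. Hence $R(\infty)=D^2$ and $R(m)=\bar\rho D^2$. ∎

When $w_B$ is uniform on a cube, periodic extension and an independent uniform shift make this field stationary without changing $\xi$. All laws in our examples have finite support.

Below, $c$ and $C$ denote positive constants, which may depend on the fixed parameters $r$ and $\eta$. Asymptotic estimates in $m$ are uniform over pairs. Rescaling the metric does not change $\rho$.

## 3 The floor ratio over all Hadamard spaces

A large displacement of the sample barycenter requires widely dispersed marks. Such marks cause a large error when the window contains one point. The first theorem balances these two effects.

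**Theorem 3.1 (Universal floor ratio).** *As $m\to\infty$,*

$$
\inf_{\mathcal M}\Theta_{\mathcal M}(m)=(2+o(1))\,me^{-m/2}.
$$

The lower bound is a variant of the stability argument for regularized minimizers [14].

*Proof. Lower bound.* Take a pair with $D=1$. Put $\rho_n=\mathbb E\,d^2(\widehat b_n,q)$, and let $F_n$ be the empirical Fréchet functional. Fix $\lambda>0$ and set $\beta=n\lambda/(n\lambda+1)$.

Let $K$ be the sum of $\lambda d^2(\cdot,q)$ and a nonnegative mixture of squared distances, and let $x$ minimize $K$. By (2) and the triangle inequality,

$$
K(y)+\tfrac1n d^2(y,p)\ge K(x)+\lambda d^2(x,y)+\tfrac1n d^2(y,p)\ge K(x)+\tfrac\beta n d^2(x,p).
$$

Thus, for $p\sim\mu$, the expected minimum of $K+d^2(\cdot,p)/n$ is at least $\min(K+\beta F_\mu/n)$. Apply this to the $n$ marks in turn. Using (2) and $F_\mu(b)\le\rho_1$, we obtain

$$
\mathbb E\min\bigl(F_n+\lambda d^2(\cdot,q)\bigr)
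\ge \beta F_\mu(b)+\frac{\beta\lambda}{\beta+\lambda}
\ge F_\mu(b)-\frac{\rho_1}{n\lambda}+1-\frac2\lambda .
$$

On the other hand, (2) gives

$$
\mathbb EF_n(\widehat b_n)\le F_\mu(b)-\mathbb E\,d^2(\widehat b_n,b)\le F_\mu(b)-1+2\sqrt{\rho_n}.
$$

Evaluating the regularized functional at $\widehat b_n$ therefore yields

$$
2-\frac2\lambda\le\lambda\rho_n+2\sqrt{\rho_n}+\frac{\rho_1}{n\lambda}.
$$

Multiply by $\pi_n=\mathbb P(N=n\mid N>0)$ and sum over $n\ge2$:

$$
(1-\pi_1)\Bigl(2-\frac2\lambda\Bigr)\le\lambda(\bar\rho-\pi_1\rho_1)+2\sqrt{\bar\rho}+\frac{H(m)\rho_1}{\lambda}.
$$

The choice $\lambda=\sqrt{H(m)/\pi_1}\sim e^{m/2}/m$ cancels $\rho_1$ and gives $\bar\rho\ge(2-o(1))/\lambda$.

*Upper bound.* Let $k=\lceil e^{m/2}\rceil$. Glue a Euclidean half-space, called a page, to $\mathbb R^k$ along each of the $2k$ hyperplanes $\{x_i=\pm1\}$. The result is Hadamard by the gluing theorem [15, II.11.1]. A point $y$ has a base point $x\in\mathbb R^k$ and a height $h\ge0$. The map $x\mapsto-x$ extends to an isometric involution whose only fixed point is $q=0$.

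Call the page along $\{x_i=1\}$ page $i$. Let $a_i$ be its point at height $k$ above $e_i$, so that $d(a_i,q)=k+1$. Define $\psi_i(y)=-h$ on page $i$, and $\psi_i(y)=\sqrt{h^2+(x_i-1)^2}$ elsewhere. The map $y\mapsto(\psi_i(y),(x_l)_{l\ne i})$ is continuous and 1-Lipschitz on each piece. Hence

$$
d^2(y,a_i)\ge(k+\psi_i(y))^2+\sum_{l\ne i}x_l^2,\tag{5}
$$

with equality on page $i$.

Let $\nu=\sum_{i\in I}\nu_i\delta_{a_i}$ have all weights $\nu_i\ge1/k$, and let $\mathbf 1_I\in\mathbb R^k$ be the indicator vector of $I$. From (5) and $x_i^2\ge1-2|x_i-1|$,

$$
\tfrac12\bigl(F_\nu(y)-F_\nu(\mathbf 1_I)\bigr)\ge\sum_{i\in I}\bigl[k\nu_i\psi_i(y)-(1-\nu_i)|x_i-1|\bigr].
$$

On page $i$, the $i$th term equals $-k\nu_ih$. Elsewhere it is at least $h\sqrt{k^2\nu_i^2-(1-\nu_i)^2}$, by Cauchy–Schwarz. Therefore $b(\nu)=\mathbf 1_I$ provided that

$$
k\nu_j\le\sum_{i\in I\setminus\{j\}}\sqrt{k^2\nu_i^2-(1-\nu_i)^2}\qquad(j\in I).\tag{6}
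$$

Condition (6) holds for the uniform law $\mu$ on $a_1,\dots,a_k$ when $k\ge3$, so $D^2=k$. There are four contributions to $\mathbb E\Delta^2$.

- If all nonzero empirical weights lie in $[2/k,1/3]$, then (6) holds and $\Delta^2\le N$. These samples contribute at most $m$.
- The event $N=1$ contributes $me^{-m}(k+1)^2=(1+o(1))m$.
- Two distinct marks are at distance at least $2k$, by (5). The CAT(0) inequality gives $\Delta^2\le2k+1$ for their midpoint. These samples contribute $o(1)$.
- In every other nonempty sample, either $N>k/2$, or $N\le8$ and a mark repeats, or some mark appears at least four times. These events have probability $O(m^8e^{-3m/2})$. Since $\Delta\le k+1$, they contribute $o(1)$.

Thus $\rho\le(2+o(1))m/k$, and Proposition 2.2 applies. ∎

## 4 Truncation, overshoot, and balance

### 4.1 Removing long marks

A mark that is longer than all the others combined pulls the barycenter away from $q$. A pair with small $\rho$ must therefore have few such marks.

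**Lemma 4.1 (Truncation).** *Fix $0<\eta\le1/3$. If $m$ is large enough and $\rho$ is small enough, depending only on $\eta$, there are a pair $(\mu',q)$ and a mean count $m'\in[m-1,m]$ such that*

$$
\rho'\le(1+\eta)\rho,\qquad \ell\le(1+3\eta)m'W'\quad\mu'\text{-almost surely}.
$$

*Proof.* By continuity, there is $\Lambda>0$ with

$$
\Lambda=(1+\eta)A+\eta mD,\qquad A:=m\int\min(\ell,\Lambda)\,\mathrm d\mu .
$$

Call a mark long if $\ell>\Lambda$, and short otherwise. The expected number of long marks is at most $A/\Lambda\le1$. By Markov's inequality, with probability at least $\eta/4$ the short marks have total length at most $(1+\eta/2)A$ and number at most $2m-1$.

Suppose that this occurs and that there is exactly one long mark $p$. Moving all short marks to $q$ gives a barycenter at distance $\ell(p)/N$ from $q$. By (3),

$$
\Delta\ge\frac{\ell(p)-(1+\eta/2)A}{N}\ge\frac{\eta\,\ell(p)}{8m}.
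$$

The long and short marks are independent, so $\int_{\ell>\Lambda}\ell^2\,\mathrm d\mu\le Cm\rho D^2$. Since $\Lambda\ge\eta mD$,

$$
\int_{\ell>\Lambda}\ell\,\mathrm d\mu\le C\rho D,\qquad m\mu(\ell>\Lambda)\le C\rho .
$$

Let $m'\mu'$ be the restriction of $m\mu$ to the short marks. Then $\mathcal W_1(\mu,\mu')\le2\int_{\ell>\Lambda}\ell\,\mathrm d\mu$, so $D'\ge(1-C\rho)D$. Conditioning on the absence of long marks gives $\mathbb E\Delta'^2\le e^{C\rho}\mathbb E\Delta^2$. This proves the bound on $\rho'$.

Finally, $A\le m'W'+C\rho mD$ and $mD\le(1+C\rho)m'W'$. Hence $\Lambda\le(1+2\eta+C\rho)m'W'$. ∎

Call a pair *truncated* if $\ell\le(1+3\eta)mW$ almost surely. For such a pair, $\ell\le2mW$, and the Poisson exponential formula gives $\mathbb Ee^{L/(2mW)}\le e$. Consequently, for large $m$, the event $\mathcal G=\{N\le2m,\ L\le40mW\log m\}$ satisfies

$$
\mathbb P(\mathcal G^c)=O(m^{-20}),\qquad \mathbb E[L^j;\mathcal G^c]\le m^{-7}W^j\quad(j=1,2).\tag{7}
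$$

On a manifold, write

$$
f_p=\tfrac12d^2(\cdot,p),\qquad f=\int f_p\,\mu(\mathrm dp),\qquad G=\sum_{i\le N}f_{p_i}.
$$

If the sectional curvature lies in $[-1,0]$, Hessian comparison gives $I\preceq\nabla^2f_p\preceq(1+d(\cdot,p))I$. On the segment $[q,\widehat b]$, the Hessian of $G$ is then at most $N+2L$. Therefore

$$
|\nabla G(q)|\le(N+2L)\Delta,\qquad G(q)-G(\widehat b)\le\tfrac12(N+2L)\Delta^2.\tag{8}
$$

**Lemma 4.2 (Minimal scale).** *Suppose the curvature lies in $[-1,0]$. For large $m$, every truncated pair with $\rho\le m^{-1/3}$ satisfies $W\ge1$ and $\rho D^2\ge m^{-2}$.*

*Proof.* Strong convexity gives $|\nabla f(q)|\ge D$. By the second-moment formula for Poisson sums, (7) and (8),

$$
m^2D^2+mW^2\le\mathbb E|\nabla G(q)|^2\le Cm^2(1+W)^2(\log m)^2\rho D^2+m^{-7}W^2 .
$$

Absorb the last term on the left. The term $m^2D^2$ then forces $W\ge1$, and the term $mW^2$ gives $\rho D^2\ge c/(m\log^2m)$. ∎

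### 4.2 Overshoot of a compound Poisson sum

The next lemma is a standard first-passage estimate.

**Lemma 4.3 (Overshoot).** *Let $X$ be a compound Poisson sum with terms in $[0,\Lambda]$, and let $V$ be independent and integrable. Then*

$$
\mathbb E(X-V)_+\le(\Lambda+\mathbb EX)\,\mathbb P(X>V)+\mathbb EV_- .
$$

*Proof.* Condition on $V=v$. The case $v<0$ is immediate. For $v\ge0$, regard $X$ as the value at time one of a compound Poisson process. Its first passage above $v$ overshoots by at most $\Lambda$. By the strong Markov property, the remaining increment has conditional mean at most $\mathbb EX$. ∎

### 4.3 Balanced configurations

The following half-mass criterion locates the barycenters in both Gaussian examples. It is an elementary form of the stickiness and semistability conditions in [9, 10].

**Lemma 4.4 (Balance).** *Let the points $x,p_1,\dots,p_n$ depend on a parameter $T\to\infty$, with $d(p_i,x)/T\to l_i>0$. Fix probability weights $\nu_i$. Suppose the indices are divided into groups such that $d(p_i,p_j)/T\to l_i+l_j$ whenever $i$ and $j$ lie in different groups. If no group carries more than half of $\sum_i\nu_il_i$, then*

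$$
d\Bigl(b\Bigl(\sum_i\nu_i\delta_{p_i}\Bigr),x\Bigr)=o(T).
$$

*Proof.* Arrange arcs of lengths $\nu_il_i$ around a circle, one group after another. Almost every two antipodal points lie in different groups. Integrating the triangle inequality over antipodal pairs gives, uniformly in $y$,

$$
\sum_i\nu_il_i\,d(y,p_i)\ge T\sum_i\nu_il_i^2-o(T).
$$

By Cauchy–Schwarz, the Fréchet functional is everywhere at least $T^2\sum_i\nu_il_i^2-o(T^2)$. This is its value at $x$ up to $o(T^2)$, so (2) applies. ∎

## 5 Multivariate covariance geometry

Give $\mathbb S_{++}^r$ the distance $d(A,A')=\|\log(A^{-1/2}A'A^{-1/2})\|_{\mathrm F}$, which is a multiple of the Fisher–Rao distance. This is a symmetric Hadamard manifold with curvature in $[-1,0]$. Congruences and inversion are isometries. The barycenter is characterized by the Karcher equation $\int\log(b^{-1/2}pb^{-1/2})\,\mu(\mathrm dp)=0$; see [16].

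### 5.1 A spectral inequality

We need a directional version of the known log-majorization of the Karcher mean by the log-Euclidean mean [17].

**Lemma 5.1 (Leading eigenspaces).** *Let $e^X$ be the barycenter of $p_1,\dots,p_n$. Let $\widehat\Pi$ project onto the span of eigenvectors for the $k$ largest eigenvalues of $X$. Then*

$$
\sum_{i\le n}\operatorname{tr}(\widehat\Pi\log p_i)\ge n\operatorname{tr}(\widehat\Pi X).
$$

*Proof.* Take $X=\operatorname{diag}(x_1,\dots,x_r)$ with decreasing entries. For a mark $p$, put $M_t=e^{(t-1)X/2}pe^{(t-1)X/2}$ and $K_u=(M_t+uI)^{-1}$. Then

$$
\dot M_t=\tfrac12(XM_t+M_tX),\qquad \frac{\mathrm d}{\mathrm dt}\log M_t=\int_0^\infty K_u\dot M_tK_u\,\mathrm du .
$$

Since $M_tK_u=I-uK_u$,

$$
(K_u\dot M_tK_u)_{ii}=x_i(K_u-uK_u^2)_{ii}+u\sum_j(K_u)_{ij}^2(x_i-x_j).
$$

Sum over $i\le k$. In the last sum, the terms with $j\le k$ cancel and the others are nonnegative. Also $\int_0^\infty(K_u-uK_u^2)\,\mathrm du=I$. Integrating over $t\in[0,1]$ gives

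$$
\operatorname{tr}(\widehat\Pi\log p)\ge\operatorname{tr}(\widehat\Pi\log M_0)+\operatorname{tr}(\widehat\Pi X).
$$

Sum over the marks and use the Karcher equation. ∎

### 5.2 The exact order

**Theorem 5.2 (Covariance floor ratio).** *For each $r\ge3$ and all sufficiently large $m$,*

$$
c_r\,m^{1/3}e^{-m/3}\le\Theta_{\mathbb S_{++}^r}(m)\le C\,m^{1/3}e^{-m/3},
$$

*where $c_r>0$ and $C$ is absolute.*

*Proof. Lower bound.* By Lemma 4.1, it suffices to treat truncated pairs, and we may assume $\rho\le e^{-m/4}$. Lemma 4.2 gives $D\ge e^{m/9}$. The event $N=1$ gives

$$
\rho\ge me^{-m}W^2/D^2,\tag{9}
$$

and in particular $W\le e^{m/2}D$.

Apply an isometry so that $b=I$ and $q=\exp\operatorname{diag}(z_1,\dots,z_r)$, where the $z_i$ decrease and $z_1\ge D/\sqrt r$. Put $z_{r+1}=0$ and $g=Dr^{-3/2}$. There is $k\le r$ with $z_k-(z_{k+1})_+\ge g$. Let $\Pi$ project onto the first $k$ coordinates, and put $Y(p)=\operatorname{tr}(\Pi\log p)$. Then $\int Y\,\mathrm d\mu=0$ and $|Y|\le\sqrt r(\ell+D)$.

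Suppose that $N\ge1$ and $\Delta\le g/4$. Write $\widehat b=\sum_je^{x_j}u_ju_j^{\mathsf T}$ with orthonormal $u_j$ and decreasing $x_j$. From $e^{-\Delta}q\preceq\widehat b\preceq e^{\Delta}q$ we get $|x_j-z_j|\le\Delta$. For $i\le k<j$, we also get

$$
e^{z_i}(u_j)_i^2\le u_j^{\mathsf T}qu_j\le e^{\Delta+x_j}\le e^{2\Delta+z_j}.
$$

Thus $(u_j)_i^2\le e^{-g/2}$, and $\|\Pi-\widehat\Pi\|_{\mathrm F}\le re^{-g/4}$. Lemma 5.1 and the bounds on $D$ and $W$ now give

$$
\sum_{i\le N}Y(p_i)\ge N\bigl(\tfrac34g-re^{-g/4}(2mW+D)\bigr)\ge\tfrac12Ng .
$$

Consequently, the sum $S=\sum_{i\le N}(Y(p_i)-g/4)$ can be negative only if $\Delta>g/4$. Its mean is $-mg/4$. Apply Lemma 4.3 to the independent sums of the negative and positive parts of its terms:

$$
mg/4\le\mathbb ES_-\le CmW\,\mathbb P(S<0).
$$

Hence $\mathbb P(\Delta>g/4)\ge cD/W$, and so $\rho\ge cD/W$. Multiplying the square of this inequality by (9) gives $\rho^3\ge cme^{-m}$.

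*Upper bound.* Since $\mathbb S_{++}^3$ embeds as a closed convex subset of $\mathbb S_{++}^r$, take $r=3$. Put

$$
\varepsilon=(me^{-m})^{1/3},\qquad k=\lfloor m/20\rfloor,\qquad \alpha=\frac{\varepsilon}{k+\varepsilon}.
$$

Let $J\ge e^{2m}$ be an odd integer, and let $\theta$ be uniform on the $J$ multiples of $2\pi/J$ in $[0,2\pi)$. Define

$$
u_\theta=(\cos\theta,\sin\theta,0)^{\mathsf T},\qquad v_\theta=(-\sin\theta,\cos\theta,0)^{\mathsf T},\qquad u'_\theta=(u_\theta+e_3)/\sqrt2,
$$

$$
U_\theta=u_\theta u_\theta^{\mathsf T}-v_\theta v_\theta^{\mathsf T},\qquad U'_\theta=u'_\theta (u'_\theta)^{\mathsf T}-v_\theta v_\theta^{\mathsf T}.
$$

Then $\mathbb EU_\theta=0$ and $\mathbb EU'_\theta=Z:=\frac14\operatorname{diag}(-1,-1,2)$. The matrix $Z$ commutes with every $U_\theta$.

With probability $1-\alpha$, take the *ordinary* mark $\exp(T(U_\theta-\varepsilon Z))$. With probability $\alpha$, take the *rare* mark $\exp(TkU'_\theta)$. Since $\alpha k=(1-\alpha)\varepsilon$, the Karcher equation gives $b=I$. Set $q=\exp(-T\varepsilon Z)$, so that $D=T\varepsilon\|Z\|_{\mathrm F}$. We let $T\to\infty$ with $m$ fixed.

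First omit the term $-\varepsilon Z$ from the ordinary marks. Every mark then has the form $e^{sU}$, where $U=uu^{\mathsf T}-vv^{\mathsf T}$ with $u,v$ orthonormal and $s\in\{T,kT\}$. Its distance from $I$ is $\sqrt2s$.

Take two such marks $e^{sU}$ and $e^{\tilde s\tilde U}$, and consider $e^{-sU/2}e^{\tilde s\tilde U}e^{-sU/2}$. Its quadratic form at $v$ is at least $e^{s+\tilde s}\langle v,\tilde u\rangle^2$. The quadratic form of its inverse at $u$ is at least $e^{s+\tilde s}\langle u,\tilde v\rangle^2$. Both inner products are nonzero multiples of $\sin(\theta-\tilde\theta)$. Because $J$ is odd, marks with distinct angles are therefore at distance $\sqrt2(s+\tilde s)-O(1)$.

Suppose the sampled angles are distinct. Apply Lemma 4.4 at $I$, with each mark as its own group, and then restore the omitted term.

- If $N\ge2$ and no mark is rare, restoring the term applies the isometry $A\mapsto q^{1/2}Aq^{1/2}$ to the whole sample. Hence $\Delta=o(T)$.
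- If $N\ge k+1$ and some mark is rare, restoring the term moves each mark by at most $D$. Hence $\Delta\le2D+o(T)$, by (3).

A sample consisting of one ordinary mark has $\Delta=\sqrt2T$, and every sample has $\Delta\le CkT$. Angles repeat with probability at most $m^2/J$. A rare mark occurs together with $N\le k$ with probability at most $m\alpha\,\mathbb P(N\le k)$. Dominated convergence gives

$$
\limsup_{T\to\infty}\rho\le4m\alpha+\frac C{\varepsilon^2}\Bigl(me^{-m}+k^2m\alpha\,\mathbb P(N\le k)+\frac{k^2m^2}{J}\Bigr).
$$

Here $m\alpha=O(\varepsilon)$, and the Chernoff bound gives $\mathbb P(N\le k)\le e^{-4m/5}$. The right side is therefore $O(\varepsilon)$. ∎

**Corollary 5.3 (No floor at a fixed sample size).** *For $r\ge3$ and every $n\ge2$, the infimum of $\mathbb E\,d^2(\widehat b_n,q)/D^2$ over pairs in $\mathbb S_{++}^r$ is zero.*

*Proof.* Use the preceding construction with $k=1$, arbitrary $\varepsilon\in(0,1)$ and arbitrary odd $J\ge3$. As $T\to\infty$, the upper limit of the ratio is at most $4n\varepsilon+Cn^2/(\varepsilon^2J)$. Let $J\to\infty$ and then $\varepsilon\to0$. ∎

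## 6 The univariate Fisher–Rao manifold

Up to scale, the Fisher–Rao manifold of univariate Gaussians is the half-plane $\mathbb H^2$ of curvature $-1$. The point $(x,y)$ represents $\mathcal N(\sqrt2x,y^2)$, and

$$
\cosh d\bigl((x,y),(x',y')\bigr)=1+\frac{(x-x')^2+(y-y')^2}{2yy'}.\tag{10}
$$

Put $\varepsilon_m=\sqrt{\log m/m}$.

In Section 5, the ordinary marks hold the barycenter near the line through $b$ and $q$ while adding no noise along that line. In $\mathbb H^2$, marks that let the barycenter move along a line must themselves point nearly along it. The resulting noise makes the floor ratio polynomial.

### 6.1 Gaussian means on two scales

**Proposition 6.1 (Upper bound).** *We have $\Theta_{\mathbb H^2}(m)\le(1+o(1))\varepsilon_m$.*

*Proof.* Put $h=\lceil2m\rceil$, $k=\lfloor m-m^{3/4}\rfloor$ and $J=\lceil m^8\rceil$. Let $q=(0,1)$ and $z=(0,e^{-T})$. A mark has a uniform label $j\in\{1,\dots,J\}$ and, independently, one of three types:

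$$
(j,e^{-hT}),\qquad(je^{-T},e^{-hT}),\qquad(je^{-T},e^{-khT}).
$$

The type probabilities are determined by $\alpha_1-\alpha_2=\varepsilon_m$ and $k\alpha_3=\varepsilon_m+1/m$.

Let $T\to\infty$. By (10), the distances of the three types from $q$, divided by $T$, tend to $h,h,kh$. From $z$, the limits are $h+1,h-1,kh-1$. The same formula shows that the following groups satisfy the distance hypothesis of Lemma 4.4.

- At $q$, the marks of type 1 are grouped by label, and all other marks form one group.
- At $z$, the marks of type 1 form one group, and the other marks are grouped by label.

The population is balanced at $z$, because

$$
\alpha_2(h-1)+\alpha_3(kh-1)-\alpha_1(h+1)=h/m-1>0.
$$

Thus $D=T+o(T)$.

Consider a sample with distinct labels, $k+2\le N\le h$, and type counts $N_1,N_2,N_3$. If $N_2+kN_3\le N_1$, it is balanced at $q$, so $\Delta=o(T)$. Otherwise,

$$
N_2(h-1)+N_3(kh-1)-N_1(h+1)\ge h-N\ge0.
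$$

Moreover, no single mark outweighs the rest at $z$, since $kh-1\le(N-1)(h-1)$. The sample is then balanced at $z$, so $\Delta=T+o(T)$. By the Chernoff bound, this second case has probability at most

$$
\mathbb P(N_2>N_1)+m\alpha_3\le e^{-m(\sqrt{\alpha_1}-\sqrt{\alpha_2})^2}+m\alpha_3\le m^{-1/2}+(1+o(1))\varepsilon_m .
$$

The excluded samples have probability at most $m^2/J+e^{-c\sqrt m}$, and every sample has $\Delta\le khT+o(T)$. By dominated convergence, $\limsup_{T\to\infty}\rho\le(1+o(1))\varepsilon_m$. ∎

### 6.2 Small ratios require large separation

Let $\gamma$ be a unit-speed geodesic line at distance $a$ from $p$. Write $u=d(\gamma(t),p)$, and let $\varphi$ be the angle between $\dot\gamma(t)$ and $\operatorname{Log}_{\gamma(t)}p$. Then $\sinh u\,\sin\varphi=\sinh a$, and

$$
(f_p\circ\gamma)''=1+(u\coth u-1)\sin^2\varphi=1+\frac{u\coth u-1}{\sinh^2u}\,\sinh^2a .
$$

The first expression gives

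$$
(f_p\circ\gamma)''(t)\ge u\sin^2\varphi\ge u-\bigl|\langle\operatorname{Log}_{\gamma(t)}p,\dot\gamma(t)\rangle\bigr|.\tag{11}
$$

The fraction in the second expression is comparable to $(1+u)e^{-2u}$. Hence $(f_p\circ\gamma)''$ changes by at most an absolute factor over any interval of length one. This property passes to every positive mixture $K$ of the functions $f_p$.

Suppose that $\gamma(0)$ minimizes $K$, and abbreviate $K(\gamma(t))$ to $K(t)$. Taylor's formula with integral remainder then gives, for $t_0>0$ and $0<t\le1$,

$$
K''(t_0)+\frac{K(t)-K(0)}{t^2}\le C\,\frac{K(t_0)-K(0)}{\min(t_0,1)^2}.\tag{12}
$$

**Lemma 6.2 (Large separation).** *For large $m$, every truncated pair in $\mathbb H^2$ with $\rho\le\varepsilon_m$ has $D>\log^2m$.*

The proof adds a few marks that must move the barycenter although they change the sampling law only moderately. This follows Chatterjee's method for fluctuation lower bounds [18].

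*Proof.* Suppose $D\le\log^2m$, and put $D_1=\min(D,1)$. Lemma 4.2 gives $W\ge1$ and $D\ge1/m$. Convexity gives $G(q)-G(b)\le LD$. Using (7) and (8),

$$
\begin{aligned}
&m\bigl(f(q)-f(b)\bigr)+\mathbb E[G(b)-G(\widehat b);\mathcal G]\\
&\qquad=\mathbb E[G(q)-G(\widehat b);\mathcal G]+\mathbb E[G(q)-G(b);\mathcal G^c]\le m^{1/2+o(1)}WD_1^2 .
\end{aligned}\tag{13}
$$

Both terms on the left are nonnegative.

*Selecting marks.* Let $e$ be the unit vector at $q$ pointing to $b$, and put $Y(p)=\langle\operatorname{Log}_qp,e\rangle$. Then $\int Y\,\mathrm d\mu\ge0$. By (11)–(13), $\int(\ell-|Y|)\,\mathrm d\mu=o(W)$. Hence $\int Y_+\,\mathrm d\mu\ge(1/2-o(1))W$.

Marks with $Y<\ell/2$ contribute $o(W)$ to the last integral, and marks with $\ell<W/4$ contribute at most $W/4$. The remaining lengths lie in $O(\log m)$ dyadic intervals. So there is $l\in[W/4,2mW]$ such that

$$
\mathcal A=\{Y\ge\ell/2,\ l\le\ell<2l\},\qquad \kappa=m\mu(\mathcal A)
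$$

satisfy $\kappa l\ge cmW/\log m$. In particular, $c/\log m\le\kappa\le m$. With $j=\lceil\sqrt\kappa\,\rceil$,

$$
jl\ge c\sqrt m\,W/\log m.\tag{14}
$$

*Adding marks.* Add to the sample $j$ independent marks of law $\mu(\cdot\mid\mathcal A)$, and let $b'$ be the new barycenter. By the Mecke formula, the enlarged sample has density

$$
N_{\mathcal A}(N_{\mathcal A}-1)\cdots(N_{\mathcal A}-j+1)/\kappa^j
$$

with respect to the original law, where $N_{\mathcal A}$ counts the marks in $\mathcal A$. The second moment of this density is

$$
\sum_{i=0}^j\binom ji^2i!\,\kappa^{-i}\le\max(e^4,1+1/\kappa)\le C\log m .
$$

Put $t=Dm^{-1/5}$, which tends to zero. Markov's inequality gives $\mathbb P(\Delta>t)\le\varepsilon_mm^{2/5}$. Cauchy–Schwarz then gives $\mathbb P(d(b',q)>t)=o(1)$. Together with (13), this shows that some outcome with $N\ge1$ satisfies

$$
d(\widehat b,q)\le t,\qquad d(b',q)\le t,\qquad G(b)-G(\widehat b)\le m^{3/5}WD_1^2 .
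$$

*The contradiction.* Fix this outcome. Let $y$ lie at fraction $20t/D$ of the segment from $\widehat b$ to $b$. By (12),

$$
G(y)-G(b')\le G(y)-G(\widehat b)\le Ct^2m^{3/5}W .
$$

By convexity of the metric, $y$ is within $t$ of $y_0=\operatorname{Exp}_q(20te)$.

For $p\in\mathcal A$ we have $\ell(p)\ge1/4$. The Hessian bound gives $f_p(y_0)-f_p(q)\le-(10-o(1))t\ell(p)$. Also, $f_p$ is $2\ell(p)$-Lipschitz on the ball of radius $21t$ about $q$. Hence $f_p(y)-f_p(b')\le-tl$.

Since $b'$ minimizes the enlarged objective, $tjl\le Ct^2m^{3/5}W$. Thus $jl\le Cm^{2/5}W\log^2m$, contradicting (14). ∎

### 6.3 The sharp constant

**Theorem 6.3 (Fisher–Rao floor ratio).** *For the univariate Fisher–Rao manifold and for $\mathbb S_{++}^2$,*

$$
\Theta(m)=(1+o(1))\sqrt{\frac{\log m}{m}} .
$$

*Proof.* Consider first $\mathbb H^2$, where only the lower bound remains. Fix a small $\eta>0$, and take a truncated pair with $\rho\le\varepsilon_m$. By Lemma 6.2, $D>\log^2m$. By (2) and convexity,

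$$
\tfrac12mD^2\le\mathbb E[G(q)-G(\widehat b)]\le\mathbb E[L\Delta]\le CmWD\sqrt\rho .
$$

Hence $D=o(W)$.

Parameterize $[b,q]$ at unit speed by $\gamma$. The derivative of $f\circ\gamma$ increases from zero and is at most $W$. So some $t\le\eta D$ has $(f\circ\gamma)''(t)\le W/(\eta D)=o(W)$. Put

$$
z=\gamma(t),\qquad Y(p)=\langle\operatorname{Log}_zp,\dot\gamma(t)\rangle,\qquad \omega=\int|Y|\,\mathrm d\mu .
$$

Then $\int Y\,\mathrm d\mu\le0$, and (11) gives $\omega\ge(1-o(1))W$. In particular, $|Y|\le(1+4\eta)m\omega$. Apply Lemma A.1 to $Y/\omega$. Together with (7), it gives

$$
\mathbb P\Bigl(\mathcal G\cap\Bigl\{\sum_{i\le N}Y(p_i)<-\omega\Bigr\}\Bigr)\ge\frac{1-o(1)}{1+4\eta}\,\varepsilon_m .
$$

On this event, the vector $v=-\nabla G(z)$ satisfies $\langle v,\dot\gamma(t)\rangle<-\omega$ and $|v|\le L+ND\le m^2\omega$. By convexity of $G$, the barycenter $\widehat b$ lies in the half-plane $\{y:\langle v,\operatorname{Log}_zy\rangle\ge0\}$. The segment $[z,q]$ leaves this half-plane, making an angle with its boundary whose sine is at least $m^{-2}$. The hyperbolic sine rule yields

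$$
\sinh\Delta\ge m^{-2}\sinh\bigl((1-\eta)D\bigr).
$$

Since $D>\log^2m$, it follows that $\Delta\ge(1-\eta-o(1))D$. Therefore

$$
\rho\ge\frac{(1-\eta)^2-o(1)}{1+4\eta}\,\varepsilon_m .
$$

This bound is trivial for truncated pairs with $\rho>\varepsilon_m$. Lemma 4.1 extends it to all pairs at the cost of a factor $1+\eta$. Now let $\eta\to0$.

Finally, $\mathbb S_{++}^2$ is the product of a line and a rescaled $\mathbb H^2$. Barycenters are computed factorwise and squared distances add. The infimum of $\bar\rho$ on a product is therefore the smaller of the infima on its factors, and on a line this infimum is one. ∎

## 7 Bias and resampling for independent marks

Let the marks be independent with a nondegenerate law $\mu$. Let $\bar b$ be the barycenter of the conditional law of $\widehat b$ given $N>0$, and define

$$
\operatorname{Bias}=d(\bar b,b(\mu)),\qquad \operatorname{Var}=\mathbb E[d^2(\widehat b,\bar b)\mid N>0].
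$$

**Corollary 7.1 (Squared bias against variance).** *As $m\to\infty$, the supremum of $\operatorname{Bias}^2/\operatorname{Var}$ is:*

1. *$(1+o(1))\sqrt{m/\log m}$ on the univariate Fisher–Rao manifold and on $\mathbb S_{++}^2$;*
2. *of order $m^{-1/3}e^{m/3}$ on $\mathbb S_{++}^r$, for fixed $r\ge3$;*
3. *$(1+o(1))\,e^{m/2}/(2m)$ over all Hadamard spaces.*

*Proof.* The preceding proofs determine $\inf\bar\rho$ in each case. Taking $q=\bar b$ gives $\operatorname{Bias}^2/\operatorname{Var}\le1/\inf\bar\rho$. Conversely, any pair has $\operatorname{Var}\le\bar\rho D^2$ and, by (3), $d(\bar b,q)\le\sqrt{\bar\rho}\,D$. When $\bar\rho<1$, this gives $\operatorname{Bias}^2/\operatorname{Var}\ge(1-\sqrt{\bar\rho})^2/\bar\rho$. ∎

For independent marks on a geodesic, the expected squared distance between two independent sample barycenters is twice the mean-square error [1, Corollary 6.3]. In general, this discrepancy is at most $4\operatorname{Var}$, whereas the mean-square error is at least $\operatorname{Bias}^2$. For $3\times3$ covariance marks, agreement between resamples can therefore understate the error by a factor exponential in $m$.

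## 8 Discussion and limitations

### 8.1 The examples are widely dispersed

The theorems concern the worst case, and the Gaussian examples use extreme variances or condition numbers. Some dispersion is necessary. Suppose that the curvature lies in $[-1,0]$ and that all marks lie within distance $a$ of $b_B$. Applying (2) and (8) conditionally on the field and the count gives

$$
R(m)\ge\frac{R(\infty)}{1+2a}.
$$

Noncommutativity is also necessary for covariance marks, since a commuting family lies in a flat and obeys (1).

### 8.2 The role of the Poisson count

Both exponential lower bounds use the event that the window contains exactly one point. Corollary 5.3 shows that no positive bound survives on $\mathbb S_{++}^3$ when the count is fixed at $n\ge2$. The exponents $1/3$ and $1/2$ therefore depend on the sampling model as well as on the geometry.

### 8.3 What remains undetermined

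For $r\ge3$, we determine the order of the floor ratio but not its leading constant or its dependence on $r$. We also do not determine the ratio for narrower classes, such as smooth functions of a Gaussian field with prescribed covariance.

## 9 Conclusion

The correlation floor is the dense-sampling limit of the error for every square-integrable field, but on curved spaces it need not be a lower bound. The error can be smaller than the floor by a polynomial factor for univariate Gaussians and $2\times2$ covariances, and by an exponential factor for larger covariances. The same factors measure how far the squared bias of a Poisson-sampled Fréchet mean can exceed its variance.

## Appendix A. A sharp small-deviation inequality

**Lemma A.1.** *Fix $K\ge1$. Let $S=\sum_{i\le N}Y_i$ be a compound Poisson sum with mean count $m$, where $\mathbb EY\le0$, $\mathbb E|Y|=1$ and $|Y|\le Km$. Uniformly over such laws,*

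$$
\mathbb P(S<-1)\ge(1-o(1))\,\varepsilon_m/K .
$$

*Proof.* Put $p=\mathbb P(S<-1)$ and $a=m\varepsilon_m=\sqrt{m\log m}$. We may assume $p\le\varepsilon_m$. Lemma 4.3, with $X=\sum(Y_i)_-$ and $V=1+\sum(Y_i)_+$, gives $\mathbb ES_-\le1+(K+1)mp$. Since $\mathbb ES\le0$, it follows that $\mathbb E|S|=O(a)$.

*Large terms have small total mean.* Call a term large if its absolute value exceeds $\tau=m^{1/4}$, and small otherwise. Put $\Gamma=m\,\mathbb E[|Y|;|Y|>\tau]$.

The difference of two independent copies of $S$ is a randomly signed sum with mean count $2m$. Let $N_*$ be its number of large terms, so that $\mathbb EN_*\le2\Gamma/\tau$. Khintchine's inequality, Cauchy–Schwarz, the Mecke formula and Jensen's inequality give

$$
\mathbb E|S|\ge c\,\mathbb E\Bigl[N_*^{-1/2}\sum_{\text{large}}|Y_i|;\,N_*>0\Bigr]=2c\Gamma\,\mathbb E(1+N_*)^{-1/2}\ge\frac{2c\Gamma}{\sqrt{1+2\Gamma/\tau}} .
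$$

Hence $\Gamma=O(a+a^2/\tau)=o(m)$.

*An upper bound on $\mathbb ES_-$.* The sum $S_0$ of the small terms of $S$ has mean $o(m)$ and variance at most $m\tau$. Let $X$ now be the total absolute value of the large negative terms, and put $V=1+S+X$. Then $V$ is independent of $X$, and $V\ge S_0$. Also, $V<0$ implies $S<-1$. Therefore

$$
\mathbb EV_-\le\mathbb E[|S_0|;S<-1]\le o(m)p+\sqrt{m\tau p}=o(a).
$$

Since $\mathbb EX\le\Gamma$, Lemma 4.3 gives

$$
\mathbb ES_-\le Kmp+o(a).\tag{15}
$$

*A lower bound on $\mathbb ES_-$.* Fix $\beta\in(0,1)$, and put $t=\beta\varepsilon_m$. Multiply the intensity of the terms by $1-t\operatorname{sgn}Y$. This can be done by deleting each positive term with probability $t$ and adding independent negative terms.

The new sum is $\widetilde S=S-\Xi$, where $\Xi$ is compound Poisson with mean count $tm$ and terms distributed as $|Y|$. The sum of the small terms of $\Xi$ has mean $(\beta-o(1))a$ and variance at most $tm\tau=o(a^2)$. Thus $\Xi>\beta^2a+1$ with probability tending to one.

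Under the new law, the log-likelihood ratio of the new to the old process has mean at most $(1+o(1))mt^2/2$ and variance $O(mt^2)$. It is therefore at most $(\beta^2/2+o(1))\log m$ with probability tending to one.

Suppose that $\mathbb P(S\le\beta^2a)$ stayed bounded away from zero along a sequence of laws with $m\to\infty$. Then so would $\mathbb P(\widetilde S<-1)$. Changing measure would give $p\ge m^{-\beta^2/2-o(1)}$, contradicting $p\le\varepsilon_m$. Hence

$$
\mathbb ES_-\ge\mathbb ES_+\ge(\beta^2-o(1))a .
$$

Combine this with (15) and let $\beta\to1$. ∎

## References

1. G. Ghatak, *Poisson-sampled Fréchet means on Gaussian information manifolds*, arXiv:2508.17382.
2. K.-T. Sturm, *Probability measures on metric spaces of nonpositive curvature*, Contemp. Math. 338 (2003).
3. T. Le Gouic, Q. Paris, P. Rigollet and A. J. Stromme, *Fast convergence of empirical barycenters in Alexandrov spaces and the Wasserstein space*, J. Eur. Math. Soc. 25 (2023).
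4. V.-E. Brunel and J. Serres, *Finite sample bounds for barycenter estimation in geodesic spaces*, arXiv:2502.14069.
5. C. Schötz, *Weighted power Fréchet means in metric spaces with curvature bounded above*, arXiv:2610.00501.
6. Z. F. Rico and C. Schötz, *Finite-sample bounds for Fréchet means of dependent data in metric spaces with curvature bounded above*, arXiv:2610.13362.
7. A. McCormack and P. Hoff, *The Stein effect for Fréchet means*, arXiv:2009.09101.
8. X. Pennec, *Curvature effects on the empirical mean in Riemannian and affine manifolds*, arXiv:1906.07418.
9. T. Hotz et al., *Sticky central limit theorems on open books*, Ann. Appl. Probab. 23 (2013).
10. M. Kapovich, B. Leeb and J. Millson, *Convex functions on symmetric spaces, side lengths of polygons and the stability inequalities for weighted configurations at infinity*, J. Differential Geom. 81 (2009).
11. U. Feige, *On sums of independent random variables with unbounded variance and estimating the average degree in a graph*, SIAM J. Comput. 35 (2006).
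12. W. Fu, Y. Han, G. Wang, J. Yan, P. Zhang and Z. Zhou, *Sharp small-deviation inequalities for sums of independent nonnegative random variables*, arXiv:2607.23980.
13. G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press, 2017.
14. S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan, *Learnability, stability and uniform convergence*, J. Mach. Learn. Res. 11 (2010).
15. M. Bridson and A. Haefliger, *Metric Spaces of Non-Positive Curvature*, Springer, 1999.
16. R. Bhatia, *Positive Definite Matrices*, Princeton University Press, 2007.
17. F. Hiai and D. Petz, *Riemannian metrics on positive definite matrices related to means. II*, Linear Algebra Appl. 436 (2012).
18. S. Chatterjee, *A general method for lower bounds on fluctuations of random variables*, Ann. Probab. 47 (2019).
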